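# Spending Lives to Learn: Optimal Regret and the Reward–Accuracy Trade-off in the RL Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

In the RL perceptron of Patel et al., an agent makes $T$ decisions on Gaussian observations in dimension $D$ and is then told only whether the episode succeeded. We determine how many of $N=\alpha D$ episodes the best possible agent must fail. The results cover every noiseless monotone success criterion, for fixed $T$, when $D$ and $\alpha$ tend to infinity at any relative rate. Let $h$ be the number of lives: the smallest number of wrong decisions that can cause failure. With one life, the optimal expected number of failures is of order $D\ln\alpha$. With $h\ge2$ lives it is
$$(1+o(1))\,\frac{D\ln\ln\alpha}{h-1},$$
and it is attained by a perceptron rule that makes errors on purpose. For $h\ge2$ we also find the exact trade-off between reward and accuracy. Keeping the generalisation error of order $(D/n)^\beta$ after every episode $n$, with $1/h\le\beta<1$, costs $\frac{\beta}{1-\beta}D\ln\ln\alpha$ failures to leading order. Finally, every agent that has no memory within an episode fails at least order $D\ln\alpha$ times, whatever $h$ is. This includes policy gradient with any feed-forward network.

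## I. Introduction

Many reinforcement learning (RL) tasks tolerate a few errors. A game grants several lives, and an examination has a pass mark. Tolerance makes reward easier to obtain. It also makes reward less informative, since a competent agent succeeds almost always and no longer hears about its remaining errors.

Patel, Lee, Sarao Mannelli, Goldt and Saxe [1] introduced the RL perceptron to study such effects in the teacher–student framework of statistical physics [2]. They solved the high-dimensional dynamics of a reward-modulated Hebbian rule related to REINFORCE. Lax criteria accelerated early learning but gave a less accurate policy, and the same effect appeared in a video game when the number of lives was varied. Since that analysis concerns one update rule, it leaves open whether the loss of accuracy is a property of the task or of the algorithm.

The **goal** of this paper is to settle that question by optimising over all agents. We ask how much reward must be lost, how accurate an agent can be while losing no more than that, and whether policy gradient can reach these limits.

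The **approach** is to measure the information gained per failed episode. By discarding its spare lives, an agent can make the reward depend on one earlier decision. If it does so only when that decision was probably right, failures are rare and each is very informative. We turn this into an algorithm, and prove matching lower bounds by tracking information about the teacher one length scale at a time.

### A. Main results

We compute the optimal regret, including its leading constant, for every monotone criterion with at least two lives (Sec. III A). A single spare life reduces its growth from $\ln\alpha$ to $\ln\ln\alpha$.

We determine the regret needed to sustain each power-law learning curve with exponent in $[1/h,1)$ (Sec. III B). An agent with asymptotically optimal regret cannot sustain an exponent above $1/h$. Lax rewards therefore limit the accuracy of every reward-optimal agent.

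We show that agents without memory inside an episode have regret at least of order $D\ln\alpha$ for every $h$ (Sec. III C). The perfect policy needs no such memory, but with two or more lives optimal learning does.

Throughout, $T$ is fixed, rewards are noiseless, and $D$ and $\alpha$ are both large. Complete proofs are in the appendices.

### B. Further related work

**Learning from episode-level feedback.** Kühn and Stamatescu [3] studied perceptron rules driven by aggregate reinforcement. General guarantees for once-per-episode feedback are given in [4, 5], and bounds for policy gradient with linear sequence models in [6]. Exact Bayes regret has been obtained for high-dimensional Gaussian bandits [7]. A conflict between cumulative regret and the quality of the final recommendation is known for multi-armed bandits [8]. To our knowledge, the dependence of the optimal regret on the number of lives has not been determined.

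**Doubly logarithmic mistake bounds.** The closest work in technique is that of Diakonikolas, Kontonis, Tzamos and Zarifis [9]. They label $n$ random points of the sphere with $O(D\ln\ln n)$ mistakes when the learner chooses the order and sees every label. They also show that random order forces logarithmically many mistakes. We borrow their central idea, which is to apply the projection update of Dunagan and Vempala [10] to mistakes of unusually large margin. Their analysis gives neither a leading constant nor a matching lower bound. Our agent cannot reorder its inputs and sees no labels, and its constant is set by a competition between planned and unplanned failures that has no counterpart there. Doubly logarithmic regret also arises in pricing [11, 12].

**Abstention.** An unused spare life acts somewhat like an abstention. In online selective classification [13], however, abstaining is what produces feedback. Here it suppresses feedback.

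## II. The RL perceptron with lives: setup and learning algorithm

The teacher $\theta$ is uniform on the unit sphere of $\mathbb R^D$. In episode $\mu=1,\dots,N$ the agent sees independent observations $x^\mu_1,\dots,x^\mu_T\sim\mathcal N(0,I_D)$, one at a time. It answers each with an action $a^\mu_t\in\{\pm1\}$. Its set of errors is
$$E^\mu=\{t:\ a^\mu_t\ne\operatorname{sgn}(\theta\cdot x^\mu_t)\}.$$

A *monotone criterion* is a nonempty family $\mathcal F$ of nonempty subsets of $\{1,\dots,T\}$ that is closed under taking supersets. Its members are called *fatal*. At the end of the episode the agent observes only the failure indicator $Z_\mu=\mathbb 1\{E^\mu\in\mathcal F\}$. The number of lives is
$$h=\min\{|S|:S\in\mathcal F\}.$$
The all-correct criterion of [1] has $h=1$. Requiring at least $n$ correct decisions gives $h=T-n+1$.

An agent knows $D$, $N$ and $\mathcal F$, and has an independent random seed. The history $\mathcal D_n$ consists of the seed and all observations and outcomes of the first $n$ episodes. The action $a_t^\mu$ is any measurable function of $\mathcal D_{\mu-1}$ and $x^\mu_1,\dots,x^\mu_t$. The teacher never fails, so the *regret* is
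$$F=\mathbb E\sum_{\mu=1}^N Z_\mu .$$
The sizes of the reward and of any penalty only rescale this quantity. We write $F^*$ for its infimum over agents, and $\alpha=N/D$.

After episode $n$ the agent also reports a unit student vector $w_n$, computed from $\mathcal D_n$. Its generalisation error is $\epsilon_n=\epsilon(w_n,\theta)$, where
$$\epsilon(u,v)=\mathbb P_x\big(\operatorname{sgn}(u\cdot x)\ne\operatorname{sgn}(v\cdot x)\big)=\tfrac1\pi\arccos(u\cdot v).$$

### A. Connection to policy gradient

Call an agent *reactive* if $a^\mu_t=\pi^\mu_t(x^\mu_t)$ for maps $\pi^\mu_t$ determined by $\mathcal D_{\mu-1}$. Stochastic policies are included, because the history contains the seed. A reactive agent may compute anything between episodes and may use a different map at each step. It may not use earlier observations of the current episode.

The update rule of [1] is reactive. So is exact REINFORCE with any feed-forward policy network, baseline and learning-rate schedule.

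### B. The probing perceptron

Suppose $h\ge2$. Let $t_0$ be the largest $t$ for which $\{t,\dots,T\}$ is fatal. If the decisions before $t_0$ are right and those after $t_0$ are wrong, the episode fails exactly when decision $t_0$ is wrong.

Choose a target exponent $\beta\in[1/h,1)$, a small $\zeta>0$ and a small initial radius $r_{\rm in}$. Put
$$\kappa=1/\beta,\qquad \nu=\kappa-1-3\zeta .$$
The agent stores a unit student $w$ and a radius $r$, which is meant to bound the sine of the angle between $w$ and $\theta$. It always reports $w$, which is arbitrary until the warm-up ends.

**Warm-up.** Play uniformly random actions for $n_0=\lceil 2\cdot4^TD/(\zeta r_{\rm in}^2)\rceil$ episodes. Let $w$ be the direction of the Hebbian sum $\sum_\mu(1-Z_\mu)a^\mu_{t_0}x^\mu_{t_0}$, and set $r=r_{\rm in}$.

**Stages.** While $r>\alpha^{-\beta}$, run a stage with parameters
$$\lambda=r^{2\nu/D},\quad \gamma=\zeta\lambda,\quad \sigma=(1-\lambda)(1-\gamma)^3,\quad j^*=\Big\lceil\frac\gamma\sigma\Big\rceil,\quad \ell=\Big\lceil\frac{D}{\gamma\, r^{1+\nu+\zeta}}\Big\rceil .$$
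Each episode of the stage is played as follows.

1. Play $\operatorname{sgn}(w\cdot x_t)$ for $t\le t_0$. Put $\hat x=x_{t_0}/|x_{t_0}|$ and $b=w\cdot\hat x$.
2. Declare the episode a *probe* if $|w\cdot x_t|\ge1$ for all $t<t_0$ and
$$b^2\ge(1-\lambda)(1-\gamma)^2r^2 .$$
3. For $t>t_0$, play $-\operatorname{sgn}(w\cdot x_t)$ in a probe and $\operatorname{sgn}(w\cdot x_t)$ otherwise.
4. After a failed probe, update
$$w\leftarrow\frac{w-b\hat x}{|w-b\hat x|}.\tag{1}$$

The stage ends after $j^*$ failed probes or $\ell$ episodes, whichever comes first. If it contained $j$ failed probes, set
$$r^2\leftarrow\vartheta^{1-\zeta}r^2,\qquad \vartheta=\min(1-\gamma,\ 1-j\sigma).\tag{2}$$
Once $r\le\alpha^{-\beta}$, follow $w$ at every step.

**Restart.** Begin again from the warm-up whenever the number of failures in the current run exceeds the budget $\bar F$ given in Eq. (A8).

The agent uses $O(D)$ arithmetic operations per decision. To choose its actions it carries one bit through the episode, which records whether all margin tests so far were passed.

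## III. Theoretical results

Fix $T$ and $\mathcal F$. Asymptotic notation refers to $\min(D,\alpha)\to\infty$, with constants that may depend on $T$ and $\mathcal F$. In particular, one may take $D\to\infty$ first, as in [1].

### A. One spare life changes the growth of the regret

**Theorem 1.**

(a) If $h\ge2$, then $\displaystyle F^*=(1+o(1))\,\frac{D\ln\ln\alpha}{h-1}$.

(b) If $h=1$, then $F^*=\Theta(D\ln\alpha)$.

In (a), the leading term depends on the criterion only through $h$. Neither the episode length nor the number or position of the fatal sets enters. Part (b) is the familiar logarithmic rate of online classification (compare [9]) and completes the classification.

The following heuristic explains the constant. It is not used in the proofs. At error $\epsilon$, a fraction of order $\epsilon$ of the episodes contain an uncertain decision. By time $\alpha$ there have been about $\alpha\epsilon$ such episodes per weight. The agent can therefore afford to test decisions that are wrong with probability only $1/(\alpha\epsilon)$, so that each failure carries $\ln(\alpha\epsilon)$ nats. Dividing the error by $e$ takes $D$ nats, which suggests
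$$dF\approx D\,\frac{d\ln(1/\epsilon)}{\ln(\alpha\epsilon)}.\tag{3}$$
Along the curve $\epsilon=\alpha^{-\beta}$ this integrates to $\frac\beta{1-\beta}D\ln\ln\alpha$, so slow learning is cheap. However, unplanned failures occur at rate $\epsilon^h$, and they accumulate polynomially if $\beta<1/h$. The best choice is $\beta=1/h$.

### B. Reward–accuracy trade-off

The prediction of Eq. (3) is exact for each power law in the following range.

**Theorem 2.** Let $h\ge2$, $\beta\in[1/h,1)$ and $\delta\in(0,1/2)$.

(a) There are a constant $K$ and parameters of the probing perceptron such that, for all sufficiently large $D$ and $\alpha$,
$$F\le(1+\delta)\frac{\beta}{1-\beta}\,D\ln\ln\alpha$$
and
$$\mathbb P\big(\epsilon_n\le K(D/n)^\beta\text{ for all }1\le n\le N\big)\ge1-\delta .$$
Both bounds hold for every fixed teacher.

(b) Fix any $K$. For all sufficiently large $D$ and $\alpha$, every agent that satisfies $\mathbb P(\epsilon_n\le K(D/n)^\beta)\ge1-\delta$ for each $1\le n\le N$ has
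$$F\ge(1-2\delta)\frac{\beta}{1-\beta}\,D\ln\ln\alpha .$$

Suppose an agent sustains an exponent $\beta\in(1/h,1)$ with probability tending to one. By Theorems 1 and 2, its regret asymptotically exceeds the optimum by a factor of at least
$$\frac{(h-1)\beta}{1-\beta}>1 .$$
Thus $1/h$ is the largest exponent compatible with optimal regret. Adding lives lowers the optimal regret and also lowers this exponent.

For example, take $T=13$, as in [1]. Requiring twelve correct decisions gives regret $D\ln\ln\alpha$ and exponent $1/2$. Requiring seven gives one sixth of that regret and exponent $1/7$.

The theorem also limits the damage done by a lax criterion. Every exponent below one remains attainable, at the price of a constant factor in regret.

### C. Reactive agents have logarithmic regret

**Theorem 3.** For every monotone criterion, the smallest regret of a reactive agent is $\Theta(D\ln\alpha)$.

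For $h\ge2$, every reactive agent is therefore worse than the optimum by a factor of order at least $\ln\alpha/\ln\ln\alpha$. Changing the network, the penalty or the learning-rate schedule cannot close this gap.

The reason is that a reactive agent errs independently at different steps. It can spend lives on purpose, but it cannot do so selectively after a decision with a large margin.

## IV. Concluding perspectives

The loss of accuracy under lax rewards found in [1] has a counterpart that holds for all algorithms. With $h\ge2$ lives, optimal regret limits the exponent of the learning curve to $1/h$, and each larger exponent below one has an exact price. The optimum lies outside the class of reactive policies, even though that class contains the teacher.

These results concern late times. The initial plateau contributes $O(D)$ failures, with a constant that grows exponentially in $T$ in our analysis, and $\ln\ln\alpha$ overtakes such constants very slowly. We make no claim about performance at moderate $\alpha$. Theorem 2 prices a whole learning curve rather than the final error alone. The algorithm also relies on noiseless rewards. Noisy rewards, growing episode lengths and action-dependent observations are not covered.

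## Appendix A: Analysis of the probing perceptron

We prove Theorem 2(a). Taking $\beta=1/h$ then gives the upper bound in Theorem 1(a).

Fix $\theta$. Take $\zeta\le\min(1/10,\nu)$ and $D\ge\max(3,4\nu/\zeta)$, so that
$$\lambda\ge r^{\zeta/2}.\tag{A1}$$
Take $r_{\rm in}=e^{-i_0}$, where $i_0\ge2$ is a large integer depending only on $T,\kappa,\zeta$. Constants $C$ depend only on $T,\kappa,\zeta$. We first study a run without restarts, continued indefinitely.

Let $\phi$ be the angle between $w$ and $\theta$, and put $s=\sin\phi$ and $L=\ln(1/r)$. Write $\theta=\cos\phi\,w+su$ with $u$ a unit vector orthogonal to $w$. For acute $\phi$, the Gaussian tail bound gives
$$\mathbb P\big(\operatorname{sgn}(\theta\cdot x)\neq\operatorname{sgn}(w\cdot x)\ \big|\ w\cdot x\big)\le\exp\Big(-\frac{(w\cdot x)^2}{2\tan^2\phi}\Big).\tag{A2}$$
Call the state $(w,r)$ *valid* if $w\cdot\theta>0$ and $s\le r$.

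We record two bounds on the parameters. Since $(1-\gamma)^{-3}\le3$ and $\lambda/(1-\lambda)\le D/(2\nu L)$,
$$\frac{j^*\nu}{D}\le\frac\nu D+\frac{3\zeta}{2L}\le\zeta,\qquad\text{and hence } j^*\le D.\tag{A3}$$
Since $j^*\sigma<\gamma+\sigma$,
$$\vartheta\ge1-\gamma-\sigma\ge(1-\gamma)\lambda\ge\lambda/2.\tag{A4}$$

**Warm-up.** Under random actions, $E^\mu$ is a uniform subset that is independent of the observations. Therefore $V=(1-Z_\mu)a^\mu_{t_0}x^\mu_{t_0}$ has mean $\iota\sqrt{2/\pi}\,\theta$, where
$$\iota=2^{-T}\#\{S\not\ni t_0:\ S\notin\mathcal F,\ S\cup\{t_0\}\in\mathcal F\}\ge2^{-T}.$$
The inequality follows by taking $S=\{t_0+1,\dots,T\}$. Also $\mathbb E|V|^2\le D$. By Chebyshev's inequality, the average of $n_0$ copies lies within $r_{\rm in}|\mathbb EV|$ of its mean with probability at least $1-\zeta$. On that event the initial state is valid.

**Lemma 1.** Suppose a stage starts from a valid state. With conditional probability at least $1-2r^3$, it keeps $w\cdot\theta>0$ and $s^2\le2r^2$ throughout and ends in a valid state.

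*Proof. One update.* Suppose $w\cdot\theta>0$. The sine $s'$ after update (1) is the distance from $\theta$ to the line through $w-b\hat x$. Hence
$$s'^2\le|\theta-\cos\phi\,(w-b\hat x)|^2=s^2+2bs\cos\phi\,(u\cdot\hat x)+b^2\cos^2\phi .\tag{A5}$$
If the right side is below one, the new angle is again acute. The right side is always at most $s^2+2b^2+(u\cdot\hat x)^2$. If $w$ is wrong on $\hat x$, then $b(b\cos\phi+s\,u\cdot\hat x)\le0$, and the right side is at most $s^2-b^2\cos^2\phi$.

Say that a *slip* occurs if $w$ is wrong at some step $t<t_0$ with $|w\cdot x_t|\ge1$. Define the damage of an episode as
$$\xi=\mathbb 1\{\text{slip}\}\,\big(3b^2+(u\cdot\hat x)^2\big).$$
In a failed probe without a slip, decision $t_0$ is wrong, because $\{t_0+1,\dots,T\}$ is not fatal. Every probe has $b^2(1-\gamma)\ge\sigma r^2$. By (A1), $2r^2\le\gamma$ when $r_{\rm in}$ is small. Thus, as long as $s^2\le2r^2$, every failed probe satisfies
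$$s'^2\le s^2-\sigma r^2+\xi .\tag{A6}$$

*Total damage.* As long as the accumulated damage is at most $r^4$, Eqs. (A5) and (A6) keep the angle acute and $s^2\le r^2+r^4\le2r^2$. Then $\tan^2\phi\le4r^2$. Slips are independent of $x_{t_0}$, so by (A2) the next episode has conditional expected damage at most $(4T/D)e^{-1/(8r^2)}$.

Apply Markov's inequality to the damage accumulated up to and including the first episode in which it exceeds $r^4$. Since $\ell/D\le2\zeta^{-1}r^{-\kappa}$, the probability that this happens during the stage is at most
$$8T\zeta^{-1}r^{-\kappa-4}e^{-1/(8r^2)}\le r^3$$
for small $r_{\rm in}$.

*Probes detect a large angle.* Suppose an episode starts with an acute angle and $s^2\ge(1-\gamma)r^2$. Project $\hat x$ on the plane of $w$ and $\theta$. The projection has a uniform direction and an independent length $\varrho$, with
$$\mathbb P(\varrho^2\ge1-\lambda)=\lambda^{(D-2)/2}\ge r^\nu .$$
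The student is wrong on two opposite arcs of directions. On each, $|b|=\varrho\sin\psi$ with $\psi\in[0,\phi]$. The values of $\psi$ with $(1-\gamma)r\le\sin\psi\le\sqrt{1-\gamma}\,r$ form an interval of length at least $\gamma r/3$. So, with probability at least $\gamma r^{1+\nu}/(3\pi)$, step $t_0$ is wrong and passes the margin test.

Independently, each earlier step passes its test with probability at least $0.3$, and $w$ is right at each later step with probability at least $1/2$. When all these events occur, the episode is a failed probe. Its conditional probability is thus at least $c\gamma r^{1+\nu}$, with $c>0$ depending only on $T$.

A binomial variable with $\ell$ trials and this success probability has mean at least $cDr^{-\zeta}\ge2D$. Consider the event that the stage contains $\ell$ episodes that all start in this way, but fewer than $j^*\le D$ failed probes. By comparison with that binomial and Chernoff's bound, its probability is at most $\exp(-cDr^{-\zeta}/8)\le r^3$, again for small $r_{\rm in}$.

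*Conclusion.* Exclude the two bad events. If $j=j^*$, then $\vartheta=1-j\sigma$, and summing (A6) gives $s^2\le\vartheta r^2+r^4$ at the end of the stage. If $j<j^*$, then $\vartheta=1-\gamma$ and some episode started with $s^2<(1-\gamma)r^2$. The same bound then follows from (A6).

By (A1) and (A4), for small $r_{\rm in}$,
$$\vartheta^{1-\zeta}-\vartheta\ge\zeta\vartheta\ln(1/\vartheta)\ge\zeta^2\lambda^2/2\ge r^2 .$$
Hence $s^2\le\vartheta^{1-\zeta}r^2$, and the new state is valid. ∎

**Number and duration of stages.** Each stage increases $L$ by at least $(1-\zeta)\gamma/2\ge\zeta r^{\zeta/2}/4$. So at most $Ce^{i\zeta/2}$ stages start with $L\in[i,i+1)$. Each lasts at most $CDe^{i(1+\nu+3\zeta/2)}$ episodes, and together they last at most
$$CDe^{i(\kappa-\zeta)}\tag{A7}$$
episodes. These bounds are deterministic.

The exceptional probabilities in Lemma 1 therefore sum to at most $\sum_{i\ge i_0}Ce^{i\zeta/2-3i}\le\zeta$. Let $\mathcal G$ be the event that the warm-up ends in a valid state and every stage satisfies the conclusion of Lemma 1. Then $\mathbb P(\mathcal G)\ge1-2\zeta$.

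**Accuracy.** On $\mathcal G$ we have $\epsilon_n\le s/2\le r$ after the warm-up. Suppose episode $n$ belongs to a stage that starts with $L\in[i,i+1)$. Then (A7) gives $n\le n_0+CDe^{i\kappa}$, so
$$\epsilon_n\le e^{-i}\le K(D/n)^\beta$$
with $K$ independent of $D$ and $\alpha$. Enlarging $K$ covers the warm-up. After the last stage, $\epsilon_n\le\alpha^{-\beta}\le(D/n)^\beta$ for $n\le N$.

**Failed probes.** We have
$$1-\sigma\le\lambda\big(1+3\zeta(1-\lambda)\big)\le\lambda^{1-3\zeta},\qquad \vartheta\le1-j\sigma\le(1-\sigma)^j .$$
By (2), a stage with $j$ failed probes multiplies $L$ by at least $1+(1-4\zeta)j\nu/D$. By (A3), it increases $\ln L$ by at least $(1-5\zeta)j\nu/D$. Every stage starts with $2\le L\le\ln\alpha$, and the last has at most $D$ failed probes. The total number of failed probes is therefore at most
$$\frac{D\ln\ln\alpha}{(1-5\zeta)\nu}+D .$$

**Other failures.** After the warm-up, an episode that is not a probe can fail only if $w$ is wrong at $h$ or more steps. If the episode starts with $\epsilon(w,\theta)\le r$, this has conditional probability at most $2^Tr^h$. By (A7), the expected number of such failures in the first $N$ episodes is at most
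$$\sum_{i\ge i_0}CDe^{i(\kappa-\zeta-h)}+2^TN\alpha^{-\beta h}\le CD,$$
because $\kappa\le h$. With probability at least $1-\zeta$, their number is at most $CD/\zeta$. On $\mathcal G$ this accounts for all remaining failures after the warm-up.

**Restarts.** Choose $C_1$, independent of $D$ and $\alpha$, with $C_1D\ge n_0+D+CD/\zeta$. Set
$$\bar F=\frac{D\ln\ln\alpha}{(1-5\zeta)\nu}+C_1D .\tag{A8}$$
With probability at least $1-3\zeta$, a run meets the accuracy bound and has at most $\bar F$ failures in $N$ episodes. Each run uses fresh observations, so the expected number of runs is at most $1/(1-3\zeta)$. Thus
$$F\le\frac{\bar F+1}{1-3\zeta}.$$
As $\zeta\to0$, we have $1/\nu\to\beta/(1-\beta)$. Choosing $\zeta$ small and then $D$ and $\alpha$ large proves Theorem 2(a). ∎

## Appendix B: Information at each length scale

In Appendices B–D, constants $c,C>0$ depend only on $T$. Entropies are in nats, and $H_2$ is the binary entropy. Diameters of sets of teachers refer to the metric $\epsilon$.

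**A change of prior.** Let $d=D-1$. For the lower bounds we take
$$\theta=\frac{(1,v)}{\sqrt{1+|v|^2}},\qquad v\text{ uniform in }[0,d^{-1/2}]^d .$$
This loses no generality. Given an agent for the uniform prior, add a uniformly random rotation to its seed, apply the rotation to all observations, and undo it on the reported students. The original agent then faces a uniform teacher. The laws of its failures and errors are unchanged, and a reactive agent remains reactive.

For two teachers of this form, the angle between them is at most $|v-v'|$, and its sine is at least $|v-v'|/2$. Hence
$$\frac{|v-v'|}{2\pi}\le\epsilon(\theta,\theta')\le\frac{|v-v'|}{\pi}.\tag{B1}$$

Fix an integer $B\ge4$ and put $r_k=B^{-k}$. Divide the cube into nested grids, whose cells at level $k$ have side $r_k/\sqrt d$. Let $Y_k$ be the level-$k$ cell containing $v$, and let $\theta_k$ be the teacher at its centre. The angle between $\theta$ and $\theta_k$ is at most $r_k/2$, so its tangent is at most $r_k$.

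Write $x^\mu$ for all observations of episode $\mu$, and define
$$i_\mu(k)=H(Z_\mu\mid Y_k,\mathcal D_{\mu-1},x^\mu).$$
Fresh observations are independent of the teacher and the past. The chain rule therefore gives
$$I(Y_{k+1};\mathcal D_n\mid Y_k)=\sum_{\mu\le n}\big[i_\mu(k)-i_\mu(k+1)\big].\tag{B2}$$

The first lemma bounds the information supplied by an episode.

**Lemma 2.** For every agent, every $z\ge0$ and every $\omega\in(0,1/2]$,
$$i_\mu(k)\le z\,\mathbb EZ_\mu+C\omega^{-1/2}r_k\,e^{-(1-\omega)z}.$$
In particular, $i_\mu(k)\le Cr_k$.

*Proof.* Condition on $(Y_k,\mathcal D_{\mu-1})$. For a single observation $x$, let $q(x)$ be the conditional probability that $\theta$ and $\theta_k$ disagree on $x$. Apply (A2) and Jensen's inequality conditionally on $\theta_k\cdot x$. This gives
$$\mathbb E_x\,q(x)^\omega\le\mathbb E_x\exp\Big(-\frac{\omega(\theta_k\cdot x)^2}{2r_k^2}\Big)\le\frac{r_k}{\sqrt\omega}.\tag{B3}$$

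Now condition on $x^\mu$ as well. Let $p$ be the failure probability and put $\bar p=\min(p,1-p)$. The outcome $Z^0$ that the same actions would produce under teacher $\theta_k$ is determined by the conditioning. Thus
$$\bar p\le\mathbb P(Z_\mu\ne Z^0)\le\sum_tq(x^\mu_t).\tag{B4}$$
Using $\ln y\le y^{1-\omega}/(1-\omega)$, we obtain
$$H_2(p)\le\bar p\ln\frac e{\bar p}=z\bar p+\bar p\ln\frac{e^{1-z}}{\bar p}\le zp+2e\cdot e^{-(1-\omega)z}\,\bar p^{\,\omega}.$$
Average this inequality using (B3), (B4) and the subadditivity of $y\mapsto y^\omega$. ∎

The next lemma is a form of Fano's inequality. It bounds the information needed to pass from one scale to the next.

**Lemma 3.** Let $W$ be a random variable, and let $\Gamma$ be a set of teachers determined by $(Y_k,W)$. Suppose the part of $\Gamma$ in the cell $Y_k$ is always covered by $J$ sets of diameter at most $2r_{k+1}$. Then
$$I(Y_{k+1};W\mid Y_k)\ge\mathbb P(\theta\in\Gamma)\,d\ln B-5d-\ln J .$$

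*Proof.* By (B1), the level-$(k+1)$ cells meeting one covering set lie in a Euclidean ball of radius $14r_{k+1}$. A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$, so there are at most $60^d$ such cells. Conditioning on whether $\theta\in\Gamma$ gives
$$H(Y_{k+1}\mid Y_k,W)\le\ln2+\ln(60^dJ)+\mathbb P(\theta\notin\Gamma)\,d\ln B .$$
Subtract this from $H(Y_{k+1}\mid Y_k)=d\ln B$. ∎

A low failure rate does not by itself locate the teacher, because an agent with spare lives can hedge between distant teachers. The last lemma shows that hedging covers only a set whose covering exponent is independent of $D$.

A set of points is *shattered* by a family of teachers if they realise all its labellings. We use Sauer's lemma [14]: a family of labellings of $n$ points that shatters no $v+1$ points has at most $\sum_{i\le v}\binom ni$ members. This sum is at most $(n+1)^v$, and at most $(en/v)^v$ when $n\ge v\ge1$. The proof below localises Dudley's packing argument [15]. Shattering probabilities have also been used in active learning [16].

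**Lemma 4.** There are $c_0>0$ and $m<\infty$, depending only on $h$, with the following property. Take any map from $T$ observations to $T$ actions, and let $f(\theta')$ be its failure probability under teacher $\theta'$. For $0<r\le s\le1$, every subset of $\{f\le c_0r^h\}$ of diameter at most $s$ is covered by at most $(2s/r)^m$ sets of diameter at most $r$.

*Proof.* Let $M$ be a large integer depending only on $h$. We claim that such a subset cannot contain $M$ teachers $\theta^1,\dots,\theta^M$ at pairwise distances greater than $s/4$.

Suppose it does. Let $U$ be the set of observations on which they do not all agree. Then
$$\mathbb P(U)\le C's\sqrt{\ln M}$$
for an absolute constant $C'$. This is trivial for $s>1/4$. For $s\le1/4$, disagreement between $\theta^i$ and $\theta^1$ implies $|\theta^1\cdot x|\le4s\,|u_i\cdot x|$, for a fixed unit vector $u_i\perp\theta^1$. The bound follows because $\theta^1\cdot x$ is independent of the variables $u_i\cdot x$, and $\mathbb E\max_i|u_i\cdot x|\le\sqrt{2\ln 2M}$.

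Draw $n=\lceil12\ln M/s\rceil$ independent observations. A given pair of the teachers agrees on all of them with probability at most $M^{-3}$. A union bound and Markov's inequality show that, with probability at least $1/2$, both of the following hold:

- the $M$ teachers give distinct labellings;
- at most $C''(\ln M)^{3/2}$ of the observations lie in $U$, where $C''$ is absolute.

Choose $M$ so that $M>(C''(\ln M)^{3/2}+1)^{h-1}$. On this event, Sauer's lemma applied to the observations in $U$ shows that some $h$ of them are shattered. By a union bound over $h$-subsets, $h$ independent observations are shattered with probability at least $n^{-h}/2$.

Let $S$ be a fatal set of size $h$. If the observations $(x_t)_{t\in S}$ are shattered, then some $\theta^i$ makes every action in $S$ wrong, whatever the actions are. Hence
$$\sum_{i=1}^Mf(\theta^i)\ge\frac12\Big(\frac{s}{13\ln M}\Big)^h .$$
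For small $c_0$ this contradicts $f(\theta^i)\le c_0r^h$, which proves the claim.

A maximal $s/4$-separated set now covers the subset by fewer than $M$ pieces of diameter at most $s/2$. Apply this step $\lceil\log_2(s/r)\rceil$ times, and take $m=\log_2M$. ∎

## Appendix C: Lower bounds for all agents

### Proof of Theorem 2(b) and the lower bound in Theorem 1(a)

For Theorem 2(b), put $\kappa=1/\beta$. For Theorem 1(a), put $\kappa=h$ and fix any $\delta\in(0,1/2)$. In the second case we may assume $F\le D\ln\ln\alpha$, since otherwise there is nothing to prove. Set
$$\Lambda=(\ln\ln\alpha)^2,\qquad N_k=\lceil\Lambda D\,r_{k+1}^{-\kappa}\rceil\quad(k\ge0),\qquad N_{-1}=0 .$$
Let $k^*$ be the largest $k$ with $N_k\le N$. For fixed $B$, we have $k^*\sim\ln\alpha/(\kappa\ln B)$, uniformly in $D$.

**Information required.** We claim that, for large $\alpha$ and all $0\le k\le k^*$,
$$I(Y_{k+1};\mathcal D_{N_k}\mid Y_k)\ge A:=(1-\delta)\,d\ln B-5d-m\ln(2B).\tag{C1}$$

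In the setting of Theorem 2(b), with probability at least $1-\delta$,
$$\epsilon_{N_k}\le K\Lambda^{-\beta}r_{k+1}\le r_{k+1}.$$
Apply Lemma 3 to the ball of radius $r_{k+1}$ around $w_{N_k}$.

In the setting of Theorem 1(a), some episode $\mu\le N_k$ has
$$\mathbb EZ_\mu\le\frac F{N_k}\le\frac{r_{k+1}^h}{\ln\ln\alpha}\le\delta c_0r_{k+1}^h .$$
Its map from observations to actions is determined by $\mathcal D_{\mu-1}$. Let $f$ be the failure function of that map, so that $\mathbb Ef(\theta)=\mathbb EZ_\mu$. By Markov's inequality, $\theta$ lies in $\Gamma=\{f\le c_0r_{k+1}^h\}$ with probability at least $1-\delta$. By Lemma 4, with $s=r_k$ and $r=r_{k+1}$, we may apply Lemma 3 with $J\le(2B)^m$. This proves (C1).

**Information supplied.** Call the episodes $N_{j-1}<\mu\le N_j$ *window $j$*. Let $F_j$ be the expected number of failures in this window, and let $G_j$ be the sum of $i_\mu(j)$ over it.

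Fix $n\le k^*$ and sum (C1) over $0\le k\le n$, using (B2). An episode in window $j$ contributes a telescoping sum equal to $i_\mu(j)-i_\mu(n+1)$, which is at most $i_\mu(j)$. Therefore
$$\sum_{j=0}^nG_j\ge(n+1)A\qquad(0\le n\le k^*).\tag{C2}$$
Working with partial sums allows for agents that learn ahead of schedule.

Fix $\omega=\delta/4$ and define the increasing sequence
$$z_j=\frac{\ln(2\Lambda B^\kappa)+(\kappa-1)\,j\ln B}{1-\omega}.$$
Then $N_jr_je^{-(1-\omega)z_j}\le D$, so Lemma 2 gives
$$G_j\le z_jF_j+C\omega^{-1/2}D .$$
Put $A'=A-C\omega^{-1/2}D$. By (C2), all partial sums of $z_jF_j-A'$ are nonnegative. The weights $1/z_j$ are positive and decreasing, so summation by parts yields
$$F\ge\sum_{j=0}^{k^*}F_j\ge A'\sum_{j=0}^{k^*}\frac1{z_j}.$$

Choose $B$ large enough that $A'\ge(1-5\delta/4)D\ln B$ for all large $D$. For this fixed $B$, the constant term in $z_j$ is $O(\ln\ln\ln\alpha)$. Hence
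$$\sum_{j=0}^{k^*}\frac1{z_j}\ge(1-o(1))\,\frac{(1-\omega)\ln\ln\alpha}{(\kappa-1)\ln B},$$
uniformly in $D$. For large $D$ and $\alpha$ we obtain
$$F\ge(1-2\delta)\,\frac{D\ln\ln\alpha}{\kappa-1}.$$
With $\kappa=1/\beta$ this is Theorem 2(b). With $\kappa=h$ and $\delta\to0$ it completes Theorem 1(a). ∎

### Proof of the lower bound in Theorem 1(b)

Let $\{t\}$ be fatal. Given $\mathcal D_{\mu-1}$, let $e_\mu(\theta')$ be the probability over fresh observations that $a^\mu_t$ disagrees with teacher $\theta'$. By the triangle inequality, the set $\{e_\mu\le r_{k+1}\}$ has diameter at most $2r_{k+1}$.

If $\mu\le DB^k$, then (B2) and Lemma 2 give $I(Y_{k+1};\mathcal D_{\mu-1}\mid Y_k)\le CD$. For a large constant $B$, Lemma 3 implies $\mathbb P(e_\mu(\theta)\le r_{k+1})\le1/2$. Thus $\mathbb EZ_\mu\ge r_{k+1}/2$.

The episodes $DB^{k-1}<\mu\le DB^k$ therefore contribute at least $D/(4B)$ to the regret. Summing over $1\le k\le\ln\alpha/\ln B$ proves the bound. The matching upper bound is part of Theorem 3. ∎

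## Appendix D: Reactive agents

### Lower bound in Theorem 3

For a reactive agent, put
$$e^\mu_t(\theta')=\mathbb P_x\big(\pi^\mu_t(x)\ne\operatorname{sgn}(\theta'\cdot x)\big).$$
This is a 1-Lipschitz function of $\theta'$ for the metric $\epsilon$. Given $\theta$ and $\mathcal D_{\mu-1}$, errors at different steps are independent. The conditional failure probability $f_\mu$ therefore satisfies
$$f_\mu\ge\prod_{t\in S}e^\mu_t(\theta)\qquad\text{for every }S\in\mathcal F.\tag{D1}$$

Define the *exposure* of episode $\mu$ at level $k$ by
$$g_\mu(k)=r_k\sum_{S\in\mathcal F}\ \sum_{t\in S}\ \prod_{u\in S\setminus\{t\}}\big(e^\mu_u(\theta_k)+r_k\big).$$
It is determined by $(Y_k,\mathcal D_{\mu-1})$.

**Lemma 5.** The exposure has the following properties.

1. $r_k^h\le g_\mu(k)\le C$.
2. $g_\mu(k)\le g_\mu(k-1)/B$ for $k\ge1$.
3. If $\min_te^\mu_t(\theta)>r_{k+1}$, then $g_\mu(k)\le T(6B)^Tf_\mu$.
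4. For each value of $(Y_k,\mathcal D_{\mu-1})$, the conditional entropy of $Z_\mu$ given $x^\mu$ is at most $Cg_\mu(k)$.

*Proof.* Property 1 follows from the definition. Property 2 follows from $\epsilon(\theta_k,\theta_{k-1})+r_k\le r_{k-1}$.

Under the hypothesis of property 3, we have $r_k\le Be^\mu_t(\theta)$ and $e^\mu_u(\theta_k)+r_k\le3Be^\mu_u(\theta)$ for all $t$ and $u$. Now apply (D1) to each of the at most $T2^T$ terms.

For property 4 we use the notation from the proof of Lemma 2. Let $E^0$ be the error set under $\theta_k$, and let $\Delta$ be the set of steps on which $\theta$ and $\theta_k$ disagree. If $Z_\mu\ne Z^0$, then $\Delta$ is nonempty. Moreover $E^0\cup\Delta$ is fatal, since it contains both $E^0$ and $E^\mu$.

For a fixed nonempty $\Delta$, the probability of disagreement on all of $\Delta$ is at most
$$\min_{t\in\Delta}q(x^\mu_t)\le\prod_{t\in\Delta}q(x^\mu_t)^{1/T}.$$
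Consequently,
$$\bar p\le\sum_{S\in\mathcal F}\ \sum_{\emptyset\ne\Delta\subseteq S}\mathbb 1\{S\setminus\Delta\subseteq E^0\}\prod_{t\in\Delta}q(x^\mu_t)^{1/T}.$$
Use $H_2(p)\le2\sqrt{\bar p}$ and the subadditivity of the square root. Because the agent is reactive, the average over $x^\mu$ factorises over steps. By (B3) with $\omega=1/(2T)$,
$$\mathbb E_{x^\mu}H_2(p)\le2\sum_{S\in\mathcal F}\ \sum_{\emptyset\ne\Delta\subseteq S}\big(\sqrt{2T}\,r_k\big)^{|\Delta|}\prod_{u\in S\setminus\Delta}e^\mu_u(\theta_k)\le Cg_\mu(k).\qquad∎$$

For $0\le k\le\ln\alpha/(h\ln B)$, let $\tau_k$ be the first $n$ with $\sum_{\mu\le n}g_\mu(k)\ge D$. By property 1, $\tau_k\le DB^{kh}\le N$. For large $D$ we also have
$$D\le\sum_{\mu\le\tau_k}g_\mu(k)\le2D .$$
The event $\{\mu\le\tau_k\}$ is determined by $(Y_k,\mathcal D_{\mu-1})$. Apply the chain rule to the history with all episodes after $\tau_k$ erased. Property 4 gives
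$$I(Y_{k+1};\mathcal D_{\tau_k}\mid Y_k)\le C\,\mathbb E\sum_{\mu\le\tau_k}g_\mu(k)\le2CD .$$

Using independent randomness, select an episode $\hat\mu\le\tau_k$ with probability proportional to $g_{\hat\mu}(k)$. Given $(Y_k,\mathcal D_{\tau_k})$, this selection carries no information about $\theta$. The set
$$\Gamma=\{\theta':\ \min_te^{\hat\mu}_t(\theta')\le r_{k+1}\}$$
is a union of $T$ sets of diameter at most $2r_{k+1}$. For a large constant $B$ depending only on $T$, Lemma 3 gives $\mathbb P(\theta\in\Gamma)\le1/8$. Therefore
$$\mathbb E\sum_{\mu\le\tau_k}g_\mu(k)\,\mathbb 1\{\min_te^\mu_t(\theta)\le r_{k+1}\}\le D/4 .\tag{D2}$$

Let $k\ge1$. By property 2, the episodes up to $\tau_{k-1}$ have total level-$k$ exposure at most $2D/B\le D/2$. Hence $\tau_{k-1}<\tau_k$, and the episodes in $(\tau_{k-1},\tau_k]$ have total level-$k$ exposure at least $D/2$. Subtracting (D2) and applying property 3 gives
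$$\mathbb E\sum_{\tau_{k-1}<\mu\le\tau_k}f_\mu\ge\frac{D}{4T(6B)^T}.$$
These intervals are disjoint, and there are $\lfloor\ln\alpha/(h\ln B)\rfloor$ of them. Since $F=\mathbb E\sum_\mu f_\mu$, we obtain $F\ge cD\ln\alpha$ for large $\alpha$. ∎

### Upper bound in Theorem 3

Return to the uniform prior. Before each episode, draw a student from the posterior of $\theta$ using fresh randomness, and follow it at every step. This agent is reactive. We compare its regret with its information gain, following the method of Russo and Van Roy [17].

Condition on the past play and on $x^\mu$, but not on the new draw. Let $P_y$ be the posterior probability that the correct label vector is $y\in\{\pm1\}^T$. The action vector is an independent sample from $P$. Let $\varphi_a$ be the failure probability of the action vector $a$. The conditional failure probability is then $\sum_aP_a\varphi_a$. The conditional entropy of the outcome, given the draw, is
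$$\mathcal E=\sum_aP_aH_2(\varphi_a)\ge\sum_aP_a\varphi_a(1-\varphi_a).$$

Let $a^*$ be a most likely label vector, so that $P_{a^*}\ge2^{-T}$. If $a$ differs from $a^*$ on a non-fatal set, then $1-\varphi_a\ge2^{-T}$. Such vectors contribute at most $2^T\mathcal E$ to the failure probability. The remaining vectors have total probability exactly $\varphi_{a^*}$, and
$$\varphi_{a^*}\le4^TP_{a^*}\varphi_{a^*}(1-\varphi_{a^*})\le4^T\mathcal E .$$

Sum over episodes. Future observations and unused randomness are independent of everything that has occurred, so the chain rule gives
$$F\le2\cdot4^T\,H(Z_1,\dots,Z_N\mid\text{seed and all observations}).$$
Given the seed and the observations, the outcomes are determined by the $NT$ correct labels. Homogeneous halfspaces in $\mathbb R^D$ shatter no $D+1$ points. By Sauer's lemma there are at most $(e\alpha T)^D$ possible labellings. Hence
$$F\le2\cdot4^TD\ln(e\alpha T),$$
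which completes the proofs of Theorem 3 and Theorem 1(b). ∎
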